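\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\LL}{\mathbb{L}_2}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Short proofs of consistency criteria for nonparametric tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main results of Ermakov's paper \emph{On consistency of
nonparametric tests}. The first says that a bounded convex center-symmetric set of signals,
with a shrinking ball removed, can be detected in Gaussian white noise exactly when the set is
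relatively compact. The second describes, through Fourier coefficients, the consistent and the
inconsistent sequences of alternatives for quadratic, kernel-based, $\chi^2$ and
Cram\'er--von Mises tests. We obtain the first from one covariance identity for likelihood
ratios. For the second we couple the statistic under the alternative with the statistic under
the hypothesis, so that central limit theorems are needed only under the hypothesis.
\end{abstract}

\section{Introduction}

A nonparametric testing problem usually comes with a set $U$ known to contain the signal or the
density (see \cite{IS} and references therein). Ermakov \cite{Er18} determined how large $U$
may be, and which alternatives the standard tests detect when no such set is given. The purpose
of this paper is to prove his two criteria by simpler means.

The hypothesis is $\mathbb{H}_0: f=0$, where $f\in\LL(0,1)$, and there are two models. In the
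first the observation is
\begin{equation}\label{wn}
dY_n(t)=f(t)\,dt+\sigma n^{-1/2}\,dw(t),\qquad t\in[0,1],
\end{equation}
where $w$ is a Wiener process. In the second it is an i.i.d.\ sample of size $n$ with density
$1+f$ on $(0,1)$. We treat two questions.

\medskip
\emph{Which sets $U$, with a small ball around zero removed, admit uniformly consistent tests?}
\medskip

For bounded convex center-symmetric sets in model (\ref{wn}), these are the relatively compact
ones (Theorem \ref{t31}). The proof of necessity in \cite{Er18} constructs extremal orthogonal
vectors and then a finite covering of $U$. Its statistical step is quoted from the weak-closure
criterion of \cite[Theorem 5.3]{Er17}, which builds on Le Cam and Schwartz \cite{LS}. The later
treatments \cite{Er21,Er23} use the same criterion. Sufficiency is deduced in \cite{Er18} from
the existence of uniformly consistent estimators.

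We need none of these steps. Half-differences of a separated sequence in $U$ give alternatives
that tend weakly to zero. Their likelihood ratios then tend weakly to one, so no test detects
them all. Sufficiency is shown with one explicit test, the same for every $U$. The role of the
weak topology was identified in \cite{Er17}, and second moments of likelihood ratios are a
standard tool \cite{Bu,IS}. The closest relative of our argument is Janssen's theorem \cite{Ja}
that any test has nearly flat power off a finite-dimensional subspace.

\medskip
\emph{Which sequences of alternatives of a given size does a given test detect?}
\medskip

Here the alternatives are
\begin{equation}\label{alt}
\mathbb{H}_n: f=f_n,\qquad \|f_n\|\asymp n^{-r},\qquad 0<r<1/2.
\end{equation}
For each of four families of tests, $f_n$ is detected exactly when a fixed share of $\|f_n\|^2$
lies at frequencies $O(k_n)$, where $k_n$ depends on $r$ and on the family (Theorems \ref{t41},
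\ref{t51}, \ref{t61} and \ref{t72}).

We keep the outline of \cite{Er18}: the power is governed by a distance $\Delta_n$ from the
hypothesis, and $\Delta_n$ is estimated by splitting the Fourier series at a multiple of $k_n$.
The first step is the hard one. In \cite{Er18,Er21} it rests, for three of the families, on
asymptotic minimaxity theorems going back to \cite{Er90,Er97,Er03}. For the Cram\'er--von Mises
test, \cite{Er18} uses the Hungarian construction and uniform bounds on densities.

We replace these tools by a coupling and a second moment. The gain is largest for
$\chi^2$-tests, where the limit theory under alternatives of \cite{Er97} gives way to the
variance bound (\ref{var}). For the Cram\'er--von Mises test we retain two ideas of \cite{Er18}:
a mean square bound for a change of time, and Anderson's inequality \cite{An} along a
subsequence. We apply the first to the empirical process itself and need the second only in
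dimension one. Only textbook results are quoted in the proofs.

Section \ref{s2} fixes the definitions and Section \ref{s3} answers the first question.
Sections \ref{s4}--\ref{s7} answer the second, one family at a time. All proofs are in the
Appendix. For quadratic tests we also derive the description of maxisets given in \cite{Er18};
its other supplementary results are not discussed.

The letters $c$ and $C$ stand for positive constants that may change from line to line. We write
$a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$, $[a]$ for the integer part of $a$, and
$\Rightarrow$ for convergence in distribution. Norms and inner products are those of the Hilbert
space at hand.

\section{Main definitions}\label{s2}

\subsection{Consistency and inconsistency}

A test $K_n$ is a measurable function of the data with values in $[0,1]$. Its error
probabilities are $\alpha(K_n)=\E_0K_n$ and $\beta(K_n,f)=1-\E_fK_n$. We put
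$\beta(K_n,V)=\sup_{f\in V}\beta(K_n,f)$, with $\sup\emptyset=0$.

The tests generated by statistics $T_n$ are $K_n=\ind{T_n>t_n}$. They do not change if $T_n$ is
centered or rescaled. As in \cite{Er18}, a sequence $f_n$ is \emph{consistent} for $T_n$ if
\[
\limsup_{n\to\infty}\beta(K_n,f_n)<1-\alpha
\]
for every $\alpha\in(0,1)$ and all generated tests with $\alpha(K_n)\to\alpha$. It is
\emph{inconsistent} if
\[
\liminf_{n\to\infty}\,(\alpha(K_n)+\beta(K_n,f_n))\ge1
\]
for all generated tests. The same terms apply to subsequences.

\subsection{Concentration of Fourier coefficients}

Each of Sections \ref{s4}--\ref{s7} specifies an orthonormal system $\phi_j$ and a sequence
$k_n$. For $f_n=\sum_j\theta_{nj}\phi_j$ and $u>0$ put
\[
e_n(u)=n^{2r}\sum_{|j|<uk_n}\theta_{nj}^2 .
\]
The criteria are the following.
\begin{itemize}
\item[\bf (C)] $\liminf_{n\to\infty}e_n(u)>0$ for some $u>0$.
\item[\bf (I)] $\lim_{n\to\infty}e_n(u)=0$ for every $u>0$.
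\end{itemize}
We write $\Pi_k$ for the orthogonal projection onto the span of the $\phi_j$ with $|j|<k$.

\subsection{Maxisets}

A set is \emph{ortho-symmetric} if it is invariant under all changes of signs of Fourier
coefficients. A bounded closed convex ortho-symmetric set $U$ is a \emph{maxiset} \cite{Er18} if
\begin{itemize}
\item[\sl i.] every subsequence $f_{n_i}\in U$ with $\|f_{n_i}\|\asymp n_i^{-r}$ is consistent;
\item[\sl ii.] every convex ortho-symmetric set not contained in $\bigcup_{\gamma>0}\gamma U$
contains an inconsistent subsequence with $\|f_{n_i}\|\asymp n_i^{-r}$.
\end{itemize}

\section{Necessary and sufficient conditions of consistency}\label{s3}

In an orthonormal basis $\phi_j$, $j\ge1$, model (\ref{wn}) becomes
\begin{equation}\label{seq}
y_j=\theta_j+\sigma n^{-1/2}\xi_j ,
\end{equation}
where the $\xi_j$ are independent standard normal variables. We identify $f$ with
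$\theta\in\ell_2$ and put $V(\rho)=\{\theta\in U:\|\theta\|\ge\rho\}$ for $\rho>0$.

\begin{thm}[{\cite[Theorem 3.1]{Er18}}]\label{t31}
Let $U$ be bounded and convex, with $U=-U$. The following are equivalent.
\begin{itemize}
\item[\sl i.] There are $\rho_n\to0$ and tests $K_n$ with
$\limsup_n(\alpha(K_n)+\beta(K_n,V(\rho_n)))<1$.
\item[\sl ii.] $U$ is relatively compact.
\item[\sl iii.] There are $\rho_n\to0$ and tests $K_n$ with
$\alpha(K_n)+\beta(K_n,V(\rho_n))\to0$.
\end{itemize}
\end{thm}

In {\sl iii} one can always use the test that rejects when $\sum_jj^{-2}y_j^2>\sigma n^{-1/2}$.

The same proof covers linear inverse problems. Suppose that we observe
\[
y=A\theta+\epsilon\xi
\]
in a separable Hilbert space, where $\xi$ is a centered Gaussian vector with covariance operator
$R$. Assume that the linear operators $A$ and $R$ are injective and that the range of $A$ lies
in the range of $R^{1/2}$.

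\begin{thm}[{\cite[Theorem 3.2]{Er18}}]\label{t32}
If $B=R^{-1/2}A$ is bounded, then Theorem \ref{t31} holds in this model, with $\epsilon\to0$ in
place of $n\to\infty$.
\end{thm}

\section{Quadratic test statistics}\label{s4}

\subsection{General setup}

In model (\ref{seq}) consider $T_n=\sum_{j\ge1}\kappa_{nj}^2y_j^2$. Put
\[
k_n=\sup\Bigl\{k:\sum_{j<k}\kappa_{nj}^2\le\frac12\sum_{j\ge1}\kappa_{nj}^2\Bigr\},
\qquad \kappa_n^2=\kappa_{nk_n}^2 .
\]
The assumptions are those of \cite{Er18}.
\begin{itemize}
\item[\bf A1.] $\kappa_{nj}^2$ decreases in $j$.
\item[\bf A2.] $\sum_j\kappa_{nj}^4\asymp n^{-2}$.
\item[\bf A3.] $\sum_j\kappa_{nj}^2\asymp n^{-2r}$.
\item[\bf A4.] $\kappa_{nj}^2\le C(j/k_n)^{-\lambda}\kappa_n^2$ for $j>k_n$, with some
$\lambda>1$.
\item[\bf A5.] $\kappa_{n1}^2\asymp\kappa_n^2$, and $\kappa^2_{n,[uk_n]}\asymp\kappa_n^2$ for
each $u>1$.
\end{itemize}

\subsection{Analytic form of the conditions}

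\begin{thm}[{\cite[Theorems 4.1 and 4.2]{Er18}}]\label{t41}
Under {\rm A1--A5}, a sequence (\ref{alt}) is consistent if and only if {\rm(C)} holds, and
inconsistent if and only if {\rm(I)} holds.
\end{thm}

\subsection{Maxisets and the structure of consistent sequences}

Let $s=r/(2-4r)$. The Besov body $\mathbb{B}^s_{2\infty}(P_0)$ consists of all
$f=\sum_j\theta_j\phi_j$ such that $\|f-\Pi_kf\|^2\le P_0k^{-2s}$ for every $k>0$.

\begin{cor}[{\cite[Theorems 4.4 and 4.5]{Er18}}]\label{c41}
Under {\rm A1--A5}, a sequence (\ref{alt}) is consistent if and only if there are $P_0$ and
$g_n\in\mathbb{B}^s_{2\infty}(P_0)$ with $\|g_n\|\asymp n^{-r}$ and $g_n\perp f_n-g_n$. Each
$\mathbb{B}^s_{2\infty}(P_0)$, $P_0>0$, is a maxiset.
\end{cor}

\section{Kernel-based tests}\label{s5}

In this section and the next, $k_n=[n^{2-4r}]$, $\phi_0=1$, and
\[
\phi_j(t)=\sqrt2\cos2\pi jt,\qquad \phi_{-j}(t)=\sqrt2\sin2\pi jt,\qquad j\ge1 .
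\]
Complex exponentials give the same $\Pi_k$ and the same $e_n(u)$.

Let $K$ be a bounded even kernel supported in $[-1,1]$, with $\int K=1$, and let
$\hat K(\omega)=\int K(t)\cos(2\pi\omega t)\,dt$. In model (\ref{wn}) the kernel estimator
$\hat f_n$ is the periodic convolution of $dY_n$ with $h_n^{-1}K(\cdot/h_n)$. The test statistic
is
\[
T_n=\|\hat f_n\|^2=\sum_{j=-\infty}^{\infty}\hat K^2(jh_n)\,y_j^2 .
\]
We consider all bandwidths $h_n\asymp n^{4r-2}$. A sequence (\ref{alt}) is
\emph{$n^{-r}$-consistent} if, for some $c_1>0$, it is consistent for all such bandwidths with
$h_n<c_1n^{4r-2}$. It is \emph{$n^{-r}$-inconsistent} if it is inconsistent for all
$h_n\asymp n^{4r-2}$.

\begin{thm}[{see \cite[Theorem 5.1]{Er18}}]\label{t51}
For kernel-based tests, a sequence (\ref{alt}) is $n^{-r}$-consistent if and only if {\rm(C)}
holds, and $n^{-r}$-inconsistent if and only if {\rm(I)} holds.
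\end{thm}

\section{$\chi^2$-tests}\label{s6}

Divide $(0,1)$ into $m_n$ equal cells and let $\hat p_l$ be the proportion of the sample in cell
$l$. The test statistic is
\[
T_n=nm_n\sum_{l=1}^{m_n}(\hat p_l-1/m_n)^2 .
\]
We consider all $m_n\asymp n^{2-4r}$; for $r<1/4$ there are many more cells than observations.
A sequence (\ref{alt}) is \emph{$n^{-r}$-consistent} if, for some $c_1$, it is consistent for
all such $m_n$ with $m_n>c_1n^{2-4r}$. It is \emph{$n^{-r}$-inconsistent} if it is inconsistent
for all $m_n\asymp n^{2-4r}$.

\begin{thm}[{see \cite[Theorem 6.1]{Er18}}]\label{t61}
For $\chi^2$-tests, a sequence (\ref{alt}) is $n^{-r}$-consistent if and only if {\rm(C)} holds,
and $n^{-r}$-inconsistent if and only if {\rm(I)} holds.
\end{thm}

\begin{remark}
In \cite{Er18} the orders of $h_n$ and $m_n$ are written out only in the definitions of
$n^{-r}$-consistency. They must be understood in those of $n^{-r}$-inconsistency too. Indeed,
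$f_n=n^{-r}(\phi_1/\log n+\phi_{n^2})$ satisfies (I), but by Lemmas \ref{lg}--\ref{lp} it is
consistent for $m_n=h_n^{-1}=[\log^2n]$.
\end{remark}

\section{Cram\'er--von Mises tests}\label{s7}

Let $\hat F_n$ be the empirical distribution function, $F_0(t)=t$, and
$T_n=n\|\hat F_n-F_0\|^2$. In the first theorem the alternatives are arbitrary distribution
functions $F_n$ on $(0,1)$.

\begin{thm}[{see \cite[Theorem 7.1]{Er18}}]\label{t71}
Put $\Delta_n=n\|F_n-F_0\|^2$. The sequence $F_n$ is consistent if and only if
$\liminf_n\Delta_n>0$, and inconsistent if and only if $\Delta_n\to0$.
\end{thm}

Now let $\phi_j(t)=\sqrt2\cos\pi jt$, $j\ge1$, and $k_n=[n^{(1-2r)/2}]$. As in \cite{Er18}, very
low frequencies are assumed to be negligible.
\begin{itemize}
\item[\bf G1.] For every $\varepsilon>0$ there is $v>0$ such that
$n\sum_{j<vk_n}j^{-2}\theta_{nj}^2<\varepsilon$ for all large $n$.
\end{itemize}

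\begin{thm}[{see \cite[Theorem 7.5]{Er18}}]\label{t72}
A sequence (\ref{alt}) satisfying {\rm G1} is consistent if and only if {\rm(C)} holds, and
inconsistent if and only if {\rm(I)} holds.
\end{thm}

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorems of Section \ref{s3}}

Dividing $y_j$ by $j$ turns (\ref{seq}) into the model of Theorem \ref{t32}, with
$A=\mathrm{diag}(1/j)$, $R=A^2$, $B=I$ and $\epsilon=\sigma n^{-1/2}$. So we prove Theorem
\ref{t32}. Clearly {\sl iii} implies {\sl i}.

\begin{proof}[Proof that i implies ii]
Suppose that $U$ is not relatively compact. Then it contains points $x_k$ whose mutual distances
are at least $2\delta>0$. Since $U$ is bounded, we may assume that $x_k$ converges weakly. By
convexity and symmetry the vectors $u_k=(x_k-x_{k+1})/2$ lie in $V(\delta)$, and they tend
weakly to zero.

Fix $\epsilon$. By the Cameron--Martin formula \cite[Section 2.4]{Bo}, the likelihood ratio of
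$u_k$ is $L_k=\exp\{\eta_k-\frac12\E_0\eta_k^2\}$, where under $\Prob_0$ the $\eta_k$ are
centered and jointly Gaussian with $\E_0\eta_k\eta_l=\epsilon^{-2}\langle Bu_k,Bu_l\rangle$.
Hence
\begin{equation}\label{cov}
\E_0(L_k-1)(L_l-1)=\exp\{\epsilon^{-2}\langle Bu_k,Bu_l\rangle\}-1 .
\end{equation}
Thus the sequence $L_k-1$ is bounded in $\LL(\Prob_0)$, and its inner product with each fixed
$L_l-1$ tends to zero. It therefore tends weakly to zero in its own closed linear span, and so
in $\LL(\Prob_0)$. Any test $K$ belongs to $\LL(\Prob_0)$, whence
\[
\alpha(K)+\beta(K,u_k)=1-\E_0K(L_k-1)\to1\qquad\text{as }k\to\infty .
\]
So $\alpha(K)+\beta(K,V(\rho))\ge1$ for all $\epsilon$, all $K$ and all $\rho\le\delta$, and
{\sl i} fails.
\end{proof}

\begin{proof}[Proof that ii implies iii]
Reject when $\|y\|>\sqrt\epsilon$, and put
\[
\rho_\epsilon=\epsilon+\sup\{\|\theta\|:\theta\in U,\ \|A\theta\|\le2\sqrt\epsilon\}.
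\]
Then $\rho_\epsilon\to0$, since otherwise relative compactness and the continuity of
$A=R^{1/2}B$ would give $\theta\ne0$ with $A\theta=0$. On $V(\rho_\epsilon)$ we have
$\|A\theta\|>2\sqrt\epsilon$. Both error probabilities are therefore at most
$\Prob(\|\xi\|>\epsilon^{-1/2})$, which tends to zero.
\end{proof}

\subsection{Two reductions}

In Theorems \ref{t41}, \ref{t51}, \ref{t61} and \ref{t72} \emph{it is enough to prove that
{\rm(C)} and {\rm(I)} are sufficient}, because the proofs apply equally to subsequences. Indeed,
if (I) fails, then (C) holds along a subsequence, which rules out inconsistency. If (C) fails,
choose $n_1<n_2<\cdots$ with $e_{n_i}(i)<1/i$. Since $e_n(u)$ is nondecreasing in $u$, (I) holds
along $n_i$, which rules out consistency.

The second reduction passes from limit laws to error probabilities. We say that numbers
$\Delta_n\ge0$ \emph{govern} the tests if consistency of the given alternatives is equivalent to
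$\liminf_n\Delta_n>0$, and their inconsistency to $\Delta_n\to0$.

\begin{lemma}\label{ll}
Let the distribution functions of statistics $S_n$ under $\mathbb{H}_0$ converge to a continuous
distribution function $G$. Suppose that every subsequence has a further subsequence along which
$\Delta_n\to\Delta\in[0,\infty]$ and the distribution functions of $S_n$ under the alternatives
converge pointwise to a continuous function $G_1$, where
\[
G_1=G\ \text{ if }\Delta=0,\qquad G_1(x)<G(x)\ \text{ if }\Delta>0\text{ and }G(x)>0 .
\]
Then the $\Delta_n$ govern the tests generated by $S_n$.
\end{lemma}

\begin{proof}
Pass to such a subsequence. Convergence to $G$ is uniform, since $G$ is continuous. So if
$\Delta=0$, the sum of the error probabilities tends to one for any thresholds. Let $\Delta>0$
and $\alpha(K_n)\to\alpha\in(0,1)$; such tests exist for every $\alpha$. The thresholds are then
bounded, and we may assume that they converge to some $t$. The type II error probability tends
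to $G_1(t)<G(t)=1-\alpha$. Both equivalences follow.
\end{proof}

The lemma applies in particular if, under the alternatives,
\begin{equation}\label{shift}
S_n=Z_n+\Delta_n+\zeta_n,\qquad Z_n\Rightarrow N(0,2),\qquad \E\zeta_n^2=o(1+\Delta_n),
\end{equation}
where $Z_n$ has the law of $S_n$ under $\mathbb{H}_0$. In that case $G_1(x)=G(x-\Delta)$, which
is zero when $\Delta=\infty$.

\subsection{Proof of Theorems of Sections \ref{s4} and \ref{s5}}

\begin{lemma}\label{lg}
Let $0\le w_{nj}\le C$, $\sum_jw_{nj}<\infty$ and $W_n=(\sum_jw_{nj}^2)^{1/2}\to\infty$. Then
the numbers $\Delta_n=n\sigma^{-2}W_n^{-1}\sum_jw_{nj}\theta_{nj}^2$ govern the tests generated
by $\sum_jw_{nj}y_j^2$.
\end{lemma}

\begin{proof}
Expanding the squares in $S_n=W_n^{-1}\sum_jw_{nj}(n\sigma^{-2}y_j^2-1)$ gives
$S_n=Z_n+\Delta_n+\zeta_n$, where
\[
Z_n=\frac1{W_n}\sum_jw_{nj}(\xi_j^2-1),\qquad
\zeta_n=\frac{2\sqrt n}{\sigma W_n}\sum_jw_{nj}\theta_{nj}\xi_j .
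\]
Since $W_n^{-3}\sum_jw_{nj}^3\le C/W_n\to0$, Lyapunov's theorem gives $Z_n\Rightarrow N(0,2)$.
Also $\E\zeta_n^2\le4C\Delta_n/W_n$. So (\ref{shift}) holds.
\end{proof}

If $W_n^2\asymp n^{2-4r}$, then $\Delta_n\asymp n^{2r}\sum_jw_{nj}\theta_{nj}^2$. By (\ref{alt}),
\begin{equation}\label{two}
c\,e_n(u)\min_{|j|<uk_n}w_{nj}\ \le\ \Delta_n\ \le\ C\Bigl(e_n(u)+\sup_{|j|\ge uk_n}w_{nj}\Bigr),
\end{equation}
with constants independent of $u$.

\begin{proof}[Proof of Theorem \ref{t41}]
Take $w_{nj}=\kappa_{nj}^2/\kappa_n^2$. By A1 and A5, $1\le w_{nj}\le C$ for $j\le k_n$.
Together with A4 this gives $\sum_jw_{nj}\asymp W_n^2\asymp k_n$. Now A3 and A2 read
$k_n\kappa_n^2\asymp n^{-2r}$ and $k_n\kappa_n^4\asymp n^{-2}$, so $k_n\asymp n^{2-4r}$ and
(\ref{two}) applies. By A1 and A5 the minimum in (\ref{two}) stays away from zero for each $u$,
so (C) gives $\liminf_n\Delta_n>0$. By A4 the supremum is at most $Cu^{-\lambda}$ for $u>1$, so
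(I) gives $\Delta_n\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c41}]
We have $k_n^s\asymp n^r$. If (C) holds with $u$, take $g_n=\Pi_{uk_n}f_n$. This function lies
in a fixed Besov body, because $k^s\|g_n-\Pi_kg_n\|\le(uk_n)^s\|f_n\|\le C$ for all $k$.
Conversely, given $g_n$, split the inner product at $uk_n$:
\[
cn^{-2r}\le\|g_n\|^2=\langle f_n,g_n\rangle\le Cn^{-2r}\bigl(e_n^{1/2}(u)+u^{-s}\bigr).
\]
For large $u$ this gives (C).

Besov bodies are bounded, closed, convex and ortho-symmetric, and the choice $g_n=f_n$ gives
property {\sl i} of maxisets. For {\sl ii}, let a convex ortho-symmetric set contain a function
$f$ lying in no $\mathbb{B}^s_{2\infty}(P_0)$. There are $l_i\to\infty$ such that the tails
$\tilde f_i=f-\Pi_{l_i}f$ satisfy $l_i^s\|\tilde f_i\|\to\infty$. Each tail is the average of
$f$ and a reflection of $f$, so it lies in the set. Put $n_i=[\|\tilde f_i\|^{-1/r}]$, which we
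may assume increasing, and $f_{n_i}=\tilde f_i$. Then
$k_{n_i}\asymp\|\tilde f_i\|^{-1/s}=o(l_i)$, so (I) holds along $n_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t51}]
Take $w_{nj}=\hat K^2(jh_n)$. For $h_n<1/4$, Parseval's identity gives
$\sum_jw_{nj}=h_n^{-1}\int K^2$ and $W_n^2=h_n^{-1}\int(K*K)^2\asymp n^{2-4r}$, so (\ref{two})
applies. Choose $\omega_0>0$ with $\hat K\ge1/2$ on $[-\omega_0,\omega_0]$. If (C) holds with
$u$ and $h_n<(\omega_0/u)n^{4r-2}$, the minimum in (\ref{two}) is at least $1/4$, so
$\liminf_n\Delta_n>0$. For any $h_n\asymp n^{4r-2}$ the supremum is at most
$\sup_{|\omega|\ge cu}\hat K^2(\omega)$. By the Riemann--Lebesgue lemma this tends to zero as
$u\to\infty$, so (I) gives $\Delta_n\to0$.
\end{proof}

\subsection{Proof of Theorem of Section \ref{s6}}

Write $m=m_n$, and let $M$ be the orthogonal projection onto the functions that are constant on
each cell.

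\begin{lemma}\label{lc}
If $m\to\infty$, $m=o(n^2)$ and $\|f_n\|\to0$, then the numbers
$\Delta_n=(n-1)m^{-1/2}\|Mf_n\|^2$ govern the $\chi^2$-tests.
\end{lemma}

\begin{proof}
Let $g=Mf_n$ take the value $g_l$ on cell $l$, so that this cell has probability
$p_l=(1+g_l)/m$. Record only the cell numbers of the observations. We use the maximal coupling:
let $(X_i,X_i')$ be i.i.d.\ pairs such that $X_i$ has law $(p_l)$, $X_i'$ is uniform on
$\{1,\dots,m\}$, and $\Prob(X_i=X_i'=l)=\min(p_l,1/m)$. With $q(x,y)=m\ind{x=y}-1$, put
\[
S_n=\frac{T_n-m+1}{\sqrt m}=\frac2{n\sqrt m}\sum_{i<j}q(X_i,X_j),\qquad
Z_n=\frac2{n\sqrt m}\sum_{i<j}q(X_i',X_j').
\]
We verify (\ref{shift}) for $\zeta_n=S_n-Z_n-\Delta_n$.

\emph{The remainder.} Let $D_{ij}=q(X_i,X_j)-q(X_i',X_j')$. Since $\E q(x,X_2)=g_x$ and
$\E q(x,X_2')=0$, we have $\E[D_{12}\mid X_1,X_1']=g_{X_1}$. Hence
$\E D_{12}=\int g(1+g)=\|g\|^2$, which gives $\E\zeta_n=0$. Also
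\[
\Cov(D_{12},D_{13})=\Var\,g_{X_1}\le\int g^2(1+g)\le\|g\|^2(1+\sqrt m\,\|g\|).
\]
The events $X_1=X_2$ and $X_1'=X_2'$ occur together with probability at least
$\sum_l\min(p_l,1/m)^2$. Therefore
\[
\E D_{12}^2\le m^2\sum_l\bigl(p_l^2+m^{-2}-2\min(p_l,1/m)^2\bigr)
=\sum_l|2g_l+g_l^2|\le m(2\|g\|+\|g\|^2).
\]
Terms $D_{ij}$ with disjoint pairs of indices are independent, and $\|g\|\le\|f_n\|\to0$. So
\begin{equation}\label{var}
\begin{split}
\E\zeta_n^2&=\frac4{n^2m}\Bigl(\binom n2\Var\,D_{12}+n(n-1)(n-2)\,\Cov(D_{12},D_{13})\Bigr)\\
&\le4\|g\|+2\|g\|^2+4\Delta_n(m^{-1/2}+\|g\|)=o(1+\Delta_n).
\end{split}
\end{equation}

\emph{The law under the hypothesis.} The convergence $Z_n\Rightarrow N(0,2)$ is known (see
\cite{RW}). For completeness we check it by the usual martingale argument for degenerate
$U$-statistics \cite{Ha}. The variable $Z_n$ is the sum of the martingale differences
$d_j=2n^{-1}m^{-1/2}\sum_{i<j}q(X_i',X_j')$. By the martingale central limit theorem
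\cite[Section 3.2]{HH}, it suffices that their conditional variances have sum tending to $2$ in
probability and that $\sum_j\E d_j^4\to0$. Since $\E q(x,X_1')q(y,X_1')=q(x,y)$, the sum of the
conditional variances is
\[
2\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac1m\Bigr)+\frac8{n^2m}\sum_{i<j}(n-j)\,q(X_i',X_j').
\]
The $q(X_i',X_j')$ are centered and uncorrelated, with variance $m-1$, so the last term has
second moment at most $32/m$. Given $X_j'$, the variables $q(X_i',X_j')$, $i<j$, are independent
and centered, with variance and absolute value at most $m$. Hence
\[
\sum_j\E d_j^4\le\frac{16}{n^3m^2}(nm^3+3n^2m^2)=\frac{16m}{n^2}+\frac{48}n\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lp}
For all $f\in\LL(0,1)$ and $k>0$,
\[
\|\Pi_kf\|-(2k/m)\|f\|\ \le\ \|Mf\|\ \le\ \|\Pi_kf\|+(m/k)^{1/2}\|f\| .
\]
\end{lemma}

\begin{proof}
We have $\Pi_kf=\Pi_kMf+\Pi_k(I-M)f$ and $Mf=M\Pi_kf+M(I-\Pi_k)f$. Passing to adjoints, we see
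that it suffices to prove the operator bounds
\[
\|(I-M)\Pi_k\|\le2k/m,\qquad \|(I-\Pi_k)M\|^2\le m/k .
\]
If $g=\Pi_kg$, the Poincar\'e inequality on each cell gives
$\|g-Mg\|\le\|g'\|/(\pi m)\le(2k/m)\|g\|$. This is the first bound.

The second is trivial for $k<m$. Let $k\ge m$, and let $g=Mg$ have norm one and complex Fourier
coefficients $\hat g(j)$. Integrating over the cells shows that $j\hat g(j)$ has period $m$ in
$j$. So the sum of $j^2|\hat g(j)|^2$ over any $m$ consecutive integers equals the sum over
$-m/2<j\le m/2$, which is at most $m^2/4$. Splitting $|j|\ge k$ into such blocks, we get
\[
\sum_{|j|\ge k}|\hat g(j)|^2\le\frac{m^2}2\sum_{l\ge0}\frac1{(k+lm)^2}
\le\frac{m^2}2\Bigl(\frac1{k^2}+\frac1{km}\Bigr)\le\frac mk .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t61}]
For $m\asymp n^{2-4r}$, Lemma \ref{lc} applies and $\Delta_n\asymp n^{2r}\|Mf_n\|^2$. Lemma
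\ref{lp} with $k=uk_n$ gives
\[
e_n^{1/2}(u)-C\,\frac{uk_n}m\ \le\ n^r\|Mf_n\|\ \le\ e_n^{1/2}(u)+C\Bigl(\frac m{uk_n}\Bigr)^{1/2},
\]
where $C$ depends only on the constants in (\ref{alt}). Under (C) the left side stays away from
zero once $m>c_1n^{2-4r}$ with $c_1$ large enough. Under (I), letting $n\to\infty$ and then
$u\to\infty$ on the right gives $\Delta_n\to0$.
\end{proof}

\subsection{Proof of Theorems of Section \ref{s7}}

\begin{proof}[Proof of Theorem \ref{t71}]
We check the assumptions of Lemma \ref{ll} for $S_n=T_n$. Let $b_n$ be the empirical process of
a uniform sample. By the central limit theorem in $\LL(0,1)$, $b_n\Rightarrow b$, where $b$ is
the Brownian bridge. In the basis $\sqrt2\sin\pi jt$ the coordinates $\tau_j$ of $b$ are
independent, with laws $N(0,(\pi j)^{-2})$. So the distribution function $G$ of $\|b\|^2$ is
continuous.

By the quantile transformation, under $F_n$ we may take
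\[
T_n=\|b_n\circ F_n+a_n\|^2,\qquad a_n=\sqrt n\,(F_n-F_0),\qquad \|a_n\|^2=\Delta_n .
\]
Since $\E(b_n(t)-b_n(t'))^2\le|t-t'|$,
\begin{equation}\label{time}
\E\|b_n\circ F_n-b_n\|^2\le\int_0^1|F_n-F_0|\,dt\le(\Delta_n/n)^{1/2}.
\end{equation}

Pass to a subsequence with $\Delta_n\to\Delta$. If $\Delta=\infty$, then $G_1=0$, because
$\E\|b_n\circ F_n\|^2\le1/4$. Otherwise $b_n\circ F_n\Rightarrow b$ by (\ref{time}), and we may
assume that $a_n$ converges weakly to some $a$, with coordinates $\mu_j$. Put
$d=\Delta-\|a\|^2\ge0$. Whenever $x_n\to x$ in norm, $\|x_n+a_n\|^2\to\|x+a\|^2+d$. By the
extended continuous mapping theorem \cite[Theorem 18.11]{vdV},
\[
T_n\Rightarrow\|b+a\|^2+d=\sum_j(\tau_j+\mu_j)^2+d .
\]
The limit has a continuous distribution function $G_1$, and $G_1=G$ if $\Delta=0$.

Let $\Delta>0$ and $G(x)>0$. Choose $l$ with $\mu_l^2+d>0$ and put $Q=\sum_{j\ne l}\tau_j^2$.
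For each $z>0$, the probability $\Prob((\tau_j+\mu)^2\le z)$ is strictly decreasing in $|\mu|$.
Stochastic order is preserved by sums of independent nonnegative terms, so
\[
G_1(x)\le\Prob\bigl((\tau_l+\mu_l)^2+d+Q\le x\bigr)<\Prob(\tau_l^2+Q\le x)=G(x).
\]
The strict inequality follows by conditioning on $Q$, since $\Prob(Q<x)\ge G(x)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t72}]
Integrating the cosine series of $f_n$ gives $\Delta_n=n\pi^{-2}\sum_jj^{-2}\theta_{nj}^2$.
Moreover $nk_n^{-2}\asymp n^{2r}$. Take $\varepsilon$ and $v$ as in G1 and split the sum at
$vk_n$ and $uk_n$. For large $n$,
\[
cu^{-2}e_n(u)\le\Delta_n\le\varepsilon+Cv^{-2}e_n(u)+Cu^{-2}.
\]
So (C) gives $\liminf_n\Delta_n>0$. Under (I), let $n\to\infty$, then $u\to\infty$ and
$\varepsilon\to0$, to get $\Delta_n\to0$. Theorem \ref{t71} completes the proof.
\end{proof}

\end{document}
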